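\documentclass[nofootinbib,superscriptaddress]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname{av}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Pinwheel-dipole architectures bifurcate from stable orientation maps\\ in a Hebbian model of visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In cat visual cortex, the spatial frequency map has been reported to form a dipole around orientation pinwheels. This architecture was explained by postulating that cortical maps are locally exhaustive and parsimonious, which leaves open what could make them so. We derive it from a Hebbian energy in which neither principle appears. The cortex is a flat torus or a sphere, with balanced Mexican-hat interactions, cosine orientation tuning and Gaussian frequency tuning. A parameter $b$ weighs the part of the interaction that is not tuned to orientation. We prove that near any strictly stable, nondegenerate orientation map, the optimal frequency map is constant for $b\leq0$ and has a dipole at every pinwheel for small $b>0$. As $b\to0$, the rescaled maps converge to one universal profile, which is the pinwheel-dipole pair $(\arg W,\re 1/W)$ in an explicit coordinate $W$. Exhaustivity and parsimony follow, down to a core of size proportional to $b$ that contains a fracture. The dipole is the translation mode of the pinwheel, which symmetry makes a zero mode of the frequency map as well. For an open set of kernels on the sphere, including broad differences of Gaussians, no stability assumption is needed: for small $b>0$ all global optima are pinwheel-dipole architectures.
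\end{abstract}

\maketitle

Neurons of the early visual cortex are tuned to the orientation (OR) and to the spatial frequency (SF) of a stimulus. In cats and primates, preferred OR varies continuously along the cortex except at pinwheel centers (PCs), around which it takes all values~\cite{bonhoeffer}. What preferred SF does at these points has long been debated. Some experiments place SF extrema at PCs~\cite{issa}, and others find that the level lines of the two maps tend to be orthogonal~\cite{yu,nauhaus}. High resolution imaging in the cat led Ribot et al.~\cite{ribot} to a third picture. There the SF map is singular at the PC, with a lobe of high frequencies on one side and a lobe of low frequencies on the other, like the potential of an electric dipole.

Romagnoni, Ribot, Bennequin and Touboul~\cite{romagnoni} gave a topological account of this pinwheel-dipole (PD) architecture. They require a map to take all its values arbitrarily close to a point (exhaustivity), with level sets having as few components as possible (parsimony), and obtain the pinwheel for an angle and the dipole for a real attribute. These requirements describe a singularity once it is present. They do not say why the SF map should have one. A pinwheel is protected by its winding number, whereas a real-valued map has no such invariant and its dipoles could be smoothed away. Nor do they say why the two maps should be singular at the same points, how large the dipoles are, or how different dipoles are related.

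Existing models of joint maps do not settle these questions. Dimension reduction models favor orthogonal crossings~\cite{yu}. The spherical model of Bressloff and Cowan~\cite{bressloff} assumes an SF extremum at each PC. The coordinated optimization theory of Reichl et al.~\cite{reichl} describes a real attribute by a smooth field, which excludes dipolar singularities. We know of no derivation of the PD architecture from interactions between neurons.

We give such a derivation here. We start from the classical spin model of orientation columns~\cite{swindale,cowan} and let each neuron also choose a preferred SF. We show that a weak untuned interaction turns every strictly stable OR map, in the sense of Definition~\ref{def:stable}, into a stable PD architecture. Both maps are free to vary, and no symmetry or regularity is imposed on them. In the limit of weak untuned interaction we determine the shape, amplitude, size and axis of all the dipoles.

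\section{Results}

\subsection{A Hebbian energy for two attributes}

The cortex $\Sigma$ is a flat torus or a round sphere. Its \emph{motions} are the translations or the rotations, respectively, and their generators $X$ are called Killing fields. Lateral interactions are given by a smooth, real, symmetric kernel $J(x,y)$, invariant under motions. We assume that $J$ is a \emph{balanced Mexican hat}: as an operator, it vanishes on constants and all its other eigenvalues are positive. The standard example is a difference of two normalized Gaussians, $J=e^{\tau\Delta}-e^{\tau'\Delta}$ with $0<\tau<\tau'$.

A \emph{state} is a pair of measurable maps $\varphi:\Sigma\to\R/2\pi\mathbb Z$ and $\nu:\Sigma\to\R$. Here $\varphi$ is twice the preferred OR and $\nu$ is the logarithm of the preferred SF. Optimal states maximize
\begin{equation}\label{eq:H}
H_b(\varphi,\nu)=\iint J(x,y)\,\big[\,b+\cos(\varphi(x)-\varphi(y))\,\big]\,e^{-(\nu(x)-\nu(y))^2/2}\,dx\,dy ,
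\end{equation}
that is, they minimize the energy $-H_b$. The factor multiplying $J$ is the overlap of two tuning curves (see {\it Material and Methods}). The \emph{symmetries} are the motions of $\Sigma$ and the additions of constants to $\varphi$ and to $\nu$. For constant $\nu$, the functional reduces to that of the usual orientation model,
\[
H^{\rm or}(\varphi)=\iint J(x,y)\cos(\varphi(x)-\varphi(y))\,dx\,dy .
\]

\begin{definition}\label{def:stable}
Let $\varphi_*$ be an OR map, $w_*=e^{i\varphi_*}$ and $Z=Jw_*$. We call $\varphi_*$ \emph{strictly stable} if the following hold.
\begin{itemize}
\item[(H1)] \emph{Equilibrium.} The zero set $P$ of $Z$ is nonempty, $\det DZ\neq0$ on $P$, and $w_*=Z/|Z|$ off $P$. The points of $P$ are the PCs.
\item[(H2)] \emph{Linear stability.} The second variation
\[
Q(\eta)=\int|Z|\eta^2-\iint J(x,y)\cos(\varphi_*(x)-\varphi_*(y))\,\eta(x)\eta(y)\,dx\,dy
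\]
is nonnegative on $L^2(|Z|dx)$, and vanishes only on the symmetry modes $\eta=X\varphi_*+\mathrm{const}$.
\item[(H3)] \emph{Nondegeneracy.} If a Killing field $X$ vanishes at a PC, then $X\varphi_*$ is constant.
\end{itemize}
\end{definition}

Condition (H3) is automatic on a torus. We write $H_*=H^{\rm or}(\varphi_*)$.

The origin of the dipoles can be seen at second order. For small bounded $\eta$ and $\nu$,
\[
H_b(\varphi_*+\eta,\nu)=H_*-Q(\eta)-Q(\nu)+b\,\langle\nu,J\nu\rangle+\cdots
\]
The same form $Q$ governs both attributes. Displacing the OR map costs nothing, so $Q(X\varphi_*)=0$. The SF pattern $\nu=X\varphi_*$ therefore costs nothing either, and any $b>0$ favors it. Near a PC, $\varphi_*$ is an angle, and the derivative of an angle is a dipole potential.

This argument is only formal. The mode $X\varphi_*$ is unbounded and not square integrable, so the expansion fails at the PCs, where the perturbation turns out to be of order one however small $b$ is. The instability is saturated by a non-analytic cubic term that comes entirely from these points.

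\subsection{Optimal maps have a dipole at every pinwheel}

Define the constant
\begin{equation}\label{eq:gamma}
\gamma=\int_\C\Big(\frac{|z+i|+|z-i|}{2}-\max_{\nu\in\R}e^{-\nu^2/2}|z+\nu|\Big)\,d^2z\ \in(0,\infty)
\end{equation}
and, for a Killing field $X$, the reduced functional
\begin{equation}\label{eq:F}
F(X)=\langle X\varphi_*,J(X\varphi_*)\rangle-2\gamma\sum_{p\in P}\frac{|XZ(p)|^3}{|\det DZ(p)|}.
\end{equation}
For $\zeta\in\C$ outside the segment $[-i,i]$, let $W=W(\zeta)$ be the unique solution of
\begin{equation}\label{eq:W}
W-\re\frac1W=\zeta,\qquad |W|>1 .
\end{equation}
Near a PC $p$, we write $p+y$ for the point with normal coordinate $y$.

\begin{theorem}\label{thm:main}
Let $J$ be a balanced Mexican hat and $\varphi_*$ a strictly stable OR map. There are $\eta_0,b_0>0$ with the following properties. Let $\mathcal U$ be the set of states which, after a symmetry, satisfy $\int\big(1-\cos(\varphi-\varphi_*)e^{-\nu^2/2}\big)<\eta_0$.

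For $b\leq0$, the only maximizer of $H_b$ in $\mathcal U$ is $(\varphi_*,0)$, up to symmetries.

For $0<b<b_0$, $H_b$ attains its maximum in $\mathcal U$. This maximum is $H_*+b^3\max F+o(b^3)$, and $\max F>0$. Let $(\varphi_b,\nu_b)$ be any sequence of maximizers with $b\to0^+$. After passing to a subsequence and applying symmetries, there is a maximizer $X$ of $F$, which vanishes at no PC, such that the following hold. For $p\in P$ put
\[
\zeta=\zeta_p(y)=\frac{i\,DZ(p)\,y}{XZ(p)},\qquad \alpha_p=\arg\big(-iXZ(p)\big).
\]
\begin{enumerate}
\item[(a)] \emph{Whole map.} On $\Sigma\setminus P$, $(\varphi_b,\nu_b/b)\to(\varphi_*,X\varphi_*)$.
\item[(b)] \emph{Intermediate scales.} If $r\to0$ and $r/b\to\infty$, then at every PC, for $\zeta\ne0$,
\[
\Big(\varphi_b,\frac rb\,\nu_b\Big)(p+ry)\to\Big(\alpha_p+\arg\zeta,\ \re\frac1\zeta\Big).
\]
\item[(c)] \emph{Core.} At every PC, for $\zeta\notin[-i,i]$,
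\[
(\varphi_b,\nu_b)(p+by)\to\Big(\alpha_p+\arg W(\zeta),\ \re\frac1{W(\zeta)}\Big).
\]
\item[(d)] \emph{Amplitude.} $\|\nu_b\|_\infty\to1$.
\end{enumerate}
The limits in (a)--(c) are locally uniform, together with all derivatives.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\mathcal U$ is open, these maximizers are stable: no perturbation that is small in measure can increase $H_b$.

The pair $(\arg W,\re 1/W)$ is the model that was chosen in~\cite{romagnoni} by analogy with electrostatics. Here it is derived, and so is its saturation, which had to be added by hand. The region $|W|<1$, where the potential would diverge, is absent, and Eq.~\eqref{eq:W} folds the unit circle onto the segment $[-i,i]$.

The level sets of the core profile are explicit. For $0<|t|<1$, the level $\nu=t$ is a circular arc joining the points $\pm i\sqrt{1-t^2}$ of the segment. It lies on the right for $t>0$ and on the left for $t<0$. The level $0$ consists of two rays. Collapsing the segment to a point gives two families of nested loops, which is the dipolar topology of~\cite{romagnoni}.

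\subsection{Exhaustivity and parsimony as consequences}

For $R>1$, let $C_{p,R}$ be the closed curve $\{p+by:\ |W(\zeta_p(y))|=R\}$. These curves are nested, and surround $p$ with a diameter of order $bR$.

\begin{corollary}\label{cor}
For every $R_0>1$ there is $r_0>0$ such that, far enough along the subsequence of Theorem~\ref{thm:main}, the following hold at every PC $p$.
\begin{enumerate}
\item \emph{Parsimony.} On each curve $C_{p,R}$ with $R_0\leq R\leq r_0/b$, every OR is taken exactly once, and $\nu_b$ has exactly two critical points. Every SF is thus taken at most twice.
\item \emph{Exhaustivity.} The range of $\nu_b$ on $C_{p,R_0}$ tends to $[-1/R_0,1/R_0]$. For $R_0$ close to $1$, this is the range of the whole map up to an arbitrarily small margin.
\item \emph{Co-localization.} The map $\nu_b$ is discontinuous within a distance $O(b)$ of $p$.
\end{enumerate}
\end{corollary}

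The two principles therefore hold at all scales between the core and a fixed fraction of the hypercolumn. We do not obtain them at arbitrarily small scales, because the singularity of the limit profile is a segment rather than a point.

\subsection{Global optima}

Theorem~\ref{thm:main} starts from a stable OR map. Such maps exist, and on the sphere they can be global optima. Let $\Pi$ be the orthogonal projection onto the first nonconstant eigenspace of the Laplacian.

\begin{theorem}\label{thm:global}
\begin{enumerate}
\item Suppose that a strictly stable $\varphi_*$ is the only maximizer of $H^{\rm or}$, up to symmetries. Then, after decreasing $b_0$, the maximizers in Theorem~\ref{thm:main} are exactly the maximizers of $H_b$ among all states.
\item Let $\Sigma$ be the square torus or the sphere, and let $J$ be a balanced Mexican hat with $J^{1/2}$ sufficiently close to $\Pi$ as an operator from $L^2$ to $C^1$. Then a strictly stable OR map exists. On the torus it has four PCs. On the sphere it has two, and it is the only maximizer of $H^{\rm or}$ up to symmetries.
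\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:global}. Multiplying $J$ by a positive constant changes no maximizer, so part 2 covers $J=e^{\tau\Delta}-e^{2\tau\Delta}$ for all large $\tau$. For these kernels on the sphere and small $b>0$, \emph{every} global optimum is a PD architecture.

\section{Discussion}

In this model the two maps are singular at the same places because, to leading order, the SF map is a derivative of the OR map. The dipole needs no topological protection of its own. It is tied to the pinwheel, and it is stable because it lowers the energy.

The mechanism is related to the splitting of a vortex into two half-quantum vortices in superfluids~\cite{salomaa}. If the Gaussian in Eq.~\eqref{eq:H} were a cosine, $H_0$ would be the mean of $H^{\rm or}(\varphi+\nu)$ and $H^{\rm or}(\varphi-\nu)$. These two maps could be displaced in opposite directions at no cost. Our proof compares the Gaussian model with such a pair, using the standard duality for differences of convex functionals~\cite{toland}. The constant $\gamma$ measures the defect in this comparison.

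The model makes predictions that topology alone does not. On a flat cortex $X$ is a constant vector $v$, and the limiting fractures are the segments $[p-bv,p+bv]$. They are parallel and of equal length. Near a PC, $v\cdot\nabla\varphi_*(p+y)$ is to leading order $\det DZ(p)\det(y,v)/|DZ(p)y|^2$. High frequencies thus lie on one side of $v$ at clockwise pinwheels and on the other side at counterclockwise ones. In real tissue, such an alignment could only be expected over regions where the OR map moves rigidly.

The span of frequencies at a PC is predicted with no adjustable parameter. It tends to $2$ in our units, which is $1.20$ times the full width at half height of the SF tuning curve. The widths of $1.83$ and $2.48$ octaves quoted in~\cite{romagnoni} give $2.2$ and $3.0$ octaves. The span reported there is $2.3\pm0.8$ octaves.

These results have limits. They concern small $b$, and we do not know how far the dipolar phase extends. On the torus they describe local optima, since $H^{\rm or}$ is maximized by plane waves, which have no PC. Tuning widths are fixed, so we do not address the sharpening and the balanced detection studied in~\cite{romagnoni}. Finally, the theorems show that Hebbian interactions suffice to produce the architecture. Whether the cat's cortex uses this mechanism is an experimental question.

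\section{Material and Methods}

\subsection{Tuning curves}

For $b\geq0$, a neuron with preferences $(\varphi,\nu)$ responds to the stimulus $(\varphi',\nu')$ by
\[
\big(\sqrt b+\sqrt2\cos(\varphi'-\varphi)\big)\,e^{-(\nu'-\nu)^2}.
\]
The unit of $\nu$ is thus $\sqrt2$ times the standard deviation of the SF tuning curve. Integrating the product of two such curves over all stimuli gives the overlap in Eq.~\eqref{eq:H}, up to a constant factor. Responses are measured from a baseline. Small $b$ means that suppression at the orthogonal OR nearly balances excitation at the preferred one. For $b<0$ we take Eq.~\eqref{eq:H} as the definition.

\subsection{Notation}

Complex Hilbert spaces carry the real inner product $\langle f,g\rangle=\re\int f\bar g$, and orthogonality refers to it. The eigenvalues of $J$ decay faster than any power. Hence $S=J^{1/2}$ has a smooth kernel and is bounded from $L^1$ to every $C^k$, also for Hilbert-valued functions. It commutes with motions and vanishes on constants.

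The letters $c,C$ denote positive constants independent of $b$. By (H1), the set $\{|Z|<t\}$ has area at most $Ct^2$. In particular $1/|Z|$ is integrable, and
\begin{equation}\label{eq:log}
\int\min(1,\varepsilon/|Z|)^2\leq C\varepsilon^2|\log\varepsilon|\qquad(0<\varepsilon\leq1/2).
\end{equation}

\appendix

\section{Bifurcation of the pinwheel-dipole architecture}\label{app:main}

We first turn (H2) into a nonlinear inequality, and solve the optimization problem of a single neuron. We then estimate a dual functional and identify its maximizers.

\subsection{Stability of the orientation map}

Put $h_*=Sw_*$, so that $Sh_*=Z$ and $\|h_*\|^2=\int|Z|=H_*$. On $L^2(\Sigma;\C)$ define
\begin{equation}\label{eq:Psi}
\Psi(h)=2\int|Sh|-\|h\|^2=\max_\varphi\big\{H^{\rm or}(\varphi)-\|h-Se^{i\varphi}\|^2\big\}.
\end{equation}
Let $O$ be the orbit of $h_*$ under motions and multiplication by unit complex numbers. Since $h_*$ is smooth, $O$ is a smooth compact manifold. Its tangent space at $h_*$ is $N=\{Xh_*+i\beta h_*\}$, with $X$ Killing and $\beta$ real. The norm is constant on $O$, so $h_*\perp N$.

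Define the compact real-linear operator $T:L^2(\Sigma;\C)\to L^2(|Z|dx)$ by $Ty=\im(Sy/Z)$. Its adjoint is $T^*\eta=S(iw_*\eta)$, so $Q(\eta)=\|\eta\|^2-\|T^*\eta\|^2$. The operators $T$ and $T^*$ exchange $Xh_*+i\beta h_*$ and $X\varphi_*+\beta$. Thus $T^*T$ is the identity on $N$. As $T^*T$ and $TT^*$ have the same nonzero eigenvalues, with multiplicities, (H2) is equivalent to
\begin{equation}\label{eq:gap}
\|Ty\|^2\leq(1-c)\|y\|^2\qquad\text{for all }y\perp N .
\end{equation}
This subsection uses only $J\geq0$, not the strict positivity of the eigenvalues.

\begin{proposition}\label{pro:stab}
Near $O$, $\Psi(h)\leq H_*-c\dist(h,O)^2$. Moreover, for all $\xi\in N$ and $y\perp N$,
\begin{equation}\label{eq:stab}
\Psi(h_*+\xi+y)\leq H_*-c\|y\|^2+C\|\xi+y\|^4,\qquad \Psi(h_*+\xi)\geq H_*-C\|\xi\|^4 .
\end{equation}
\end{proposition}

\emph{Proof:} For $Y\in\C$ we have, pointwise,
\[
|Z+Y|=|Z|+\re(Y\bar w_*)+\frac{\big(\im(Y\bar w_*)\big)^2}{2|Z|}+O\Big(\min\Big(\frac{|Y|^3}{|Z|^2},\frac{|Y|^2}{|Z|}\Big)\Big).
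\]
Take $Y=Sy$ with $y$ small, and integrate. The linear terms cancel in $\Psi$, and
\[
\Psi(h_*+y)=H_*-\|y\|^2+\|Ty\|^2+O\big(\|y\|^3\,\big|\log\|y\|\big|\big).
\]
By symmetry we may assume that the point of $O$ nearest to $h$ is $h_*$. Then $h-h_*\perp N$, and Eq.~\eqref{eq:gap} gives the first claim.

The manifold $O$ deviates quadratically from its tangent space, so $\dist(h_*+\xi+y,O)\geq\|y\|-C\|\xi+y\|^2$. This gives the upper bound in Eq.~\eqref{eq:stab} when $\xi+y$ is small. Otherwise it holds after enlarging $C$, because $\Psi$ is bounded above. Finally, Eq.~\eqref{eq:Psi} gives $\Psi(h)\geq H_*-\dist(h,O)^2$, and $\dist(h_*+\xi,O)\leq C\|\xi\|^2$. \qed

\subsection{The best response of one neuron}

For $z,M\in\C$ let
\[
G(z,M)=\max_{\nu\in\R}e^{-\nu^2/2}|z+\nu M|,\qquad D(z,M)=\frac{|z+iM|+|z-iM|}2-G(z,M).
\]
Both are multiplied by $|\lambda|$ when $(z,M)$ is multiplied by $\lambda\in\C$.

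\begin{proposition}\label{pro:core}
If $(z,M)\neq0$, every maximizer in $G(z,M)$ satisfies $|\nu|\leq1$. Equation~\eqref{eq:W} defines a diffeomorphism between $\{|W|>1\}$ and $\C\setminus[-i,i]$. For $\zeta\notin[-i,i]$, the maximizer in $G(\zeta,1)$ is unique and nondegenerate. It equals $\nu=\re 1/W(\zeta)$, and $\zeta+\nu=W(\zeta)$.
\end{proposition}

\emph{Proof:} Let $\nu$ be a maximizer and $Y=z+\nu M\neq0$. Stationarity reads $\nu=\re(M/Y)$. Comparison with $-\nu$ gives $\re(\bar z\nu M)\geq0$, hence $|\nu M|\leq|Y|$. Therefore $\nu^2=\re(\nu M/Y)\leq1$.

The map $W\mapsto W-\re1/W$ preserves imaginary parts. Along horizontal lines its derivative is $1+\re W^{-2}$, which is positive for $|W|>1$. It is asymptotic to the identity at infinity and projects the unit circle onto $[-i,i]$. This proves the second claim.

With $W=W(\zeta)$, concavity of the logarithm gives
\[
-\nu^2+\log|\zeta+\nu|^2\leq-\nu^2+\frac{|\zeta+\nu|^2}{|W|^2}+\log|W|^2-1 .
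\]
The right side is a strictly concave quadratic in $\nu$. At $\nu=\re1/W$ we have $\zeta+\nu=W$, so the quadratic is stationary there and equality holds. \qed

\begin{proposition}\label{pro:defect}
We have $0\leq D(z,M)\leq C\min(|M|,|M|^4/|z|^3)$ and $0<\gamma<\infty$. If $\varepsilon_n\to0^+$, $Z_n\to Z$ in $C^1$, and $M_n/\varepsilon_n\to M$ in $C^0$, then
\[
\varepsilon_n^{-3}\int_\Sigma D(Z_n,M_n)\to\gamma\sum_{p\in P}\frac{|M(p)|^3}{|\det DZ(p)|}.
\]
\end{proposition}

\emph{Proof:} The identity
\[
2(z+\nu M)=(1-i\nu)(z+iM)+(1+i\nu)(z-iM)
\]
and the inequality $e^{-\nu^2}(1+\nu^2)\leq1$ give $D\geq0$. Since $G\geq|z|$, we have $D\leq|M|$.

For small $M$ the maximum in $G(1,M)$ is unique and nondegenerate. Both terms of $D(1,M)$ are then smooth and even in $M$, and both equal $1+(\re M)^2/2$ to second order. Hence $D(1,M)=O(|M|^4)$, and the upper bound follows by homogeneity. As $D(0,1)=1-e^{-1/2}>0$, the integral $\gamma=\int_\C D(z,1)\,d^2z$ is finite and positive.

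Outside small fixed discs around the PCs, $D(Z_n,M_n)=O(\varepsilon_n^4)$. In each disc, take $z=Z_n(x)/\varepsilon_n$ as the variable of integration. After division by $\varepsilon_n^3$, the integrand is bounded by $C\min(1,|z|^{-3})$ and tends to $D(z,M(p))/|\det DZ(p)|$. We conclude by dominated convergence and the identity $\int_\C D(z,M)\,d^2z=\gamma|M|^3$. \qed

\subsection{The dual functional}

Let $(e_n)_{n\geq0}$ be the standard basis of $\ell^2$, and set
\[
k_\nu=e^{-\nu^2/2}\sum_{n\geq0}\frac{\nu^n}{\sqrt{n!}}\,e_n,\qquad\text{so that}\qquad k_\nu\cdot k_{\nu'}=e^{-(\nu-\nu')^2/2}.
\]
The dot denotes the bilinear pairing. We put $k_\infty=0$, the weak limit of $k_\nu$ as $|\nu|\to\infty$.

Let $0\leq b\leq1$. To a state $f=(\varphi,\nu)$ associate $h_f=S(e^{i\varphi}k_\nu)$ and $l_f=\sqrt b\,Sk_\nu=\sqrt b\,S(k_\nu-e_0)$. Then $H_b(f)=\|h_f\|^2+\|l_f\|^2$. For $h\in L^2(\Sigma;\ell^2_\C)$ and $l\in L^2(\Sigma;\ell^2_\R)$ define
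\[
\Lambda_x(\nu)=|Sh(x)\cdot k_\nu|+\sqrt b\,Sl(x)\cdot(k_\nu-e_0)
\]
and
\begin{equation}\label{eq:dual}
\Phi_b(h,l)=2\int\sup_\nu\Lambda_x(\nu)\,dx-\|h\|^2-\|l\|^2=\sup_f\big\{H_b(f)-\|h-h_f\|^2-\|l-l_f\|^2\big\}.
\end{equation}
A state attains the last supremum exactly when, almost everywhere, $\nu(x)$ maximizes $\Lambda_x$ and $\varphi(x)$ is an argument of $Sh(x)\cdot k_{\nu(x)}$. We call such a state a \emph{best response} to $(h,l)$. The symmetries act by isometries on $(h,l)$, the SF shifts through $k_\nu\mapsto k_{\nu+t}$, and they preserve $\Phi_b$.

We now remove the symmetries. Write
\[
h=(h_*+a)\,e_0+m\,e_1+q,\qquad\varepsilon^2=\|a\|^2+\|m\|^2+\|q\|^2+\|l\|^2,
\]
where $q$ has components only along $e_n$, $n\geq2$. For a small $\delta<\|h_*\|$, let $\mathcal B$ be the set of pairs $(h,l)$ with
\[
a\perp N,\qquad m\perp h_*,\qquad\varepsilon\leq\delta .
\]
Every pair within distance $\delta$ of $(h_*e_0,0)$ is carried into $\mathcal B$ by a symmetry. Indeed, the inner product of $h$ with the images of $h_*e_0$ attains its maximum, because it is positive somewhere and tends to zero for large SF shifts. Move the maximizing image to $h_*e_0$. This does not increase $\varepsilon$, and stationarity gives the two orthogonality conditions.

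Let $\mathcal D=iN\cap h_*^\perp$. Its elements have the form $\mu=-iXh_*+\beta h_*$, with $\beta$ determined by $X$. For such an element put
\begin{equation}\label{eq:u}
u_\mu=\re(S\mu/Z)=X\varphi_*+\beta .\qquad\text{Then}\quad \mu=S(w_*u_\mu),\qquad S\mu(p)=-iXZ(p)\quad(p\in P).
\end{equation}
Thus $\mu=0$ if and only if $X\varphi_*$ is constant. By (H1), condition (H3) is therefore equivalent to
\begin{equation}\label{eq:H3}
|S\mu(p)|\geq c\|\mu\|\qquad\text{for all }\mu\in\mathcal D,\ p\in P .
\end{equation}
We regard $F$ as a function on $\mathcal D$. This space is nonzero, because some Killing field does not vanish at a given PC. On it, $F$ is a positive definite quadratic form minus a positive function homogeneous of degree three. Hence $F$ attains a positive maximum.

For $(h,l)\in\mathcal B$ we finally write
\[
m=\mu+s,\quad\mu\in\mathcal D,\quad s\perp iN,\qquad\rho^2=\|a\|^2+\|s\|^2+\|q\|^2+\|l\|^2=\varepsilon^2-\|\mu\|^2 .
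\]

\subsection{The main estimate}

The function $\Lambda_x$ is continuous on $\R\cup\{\infty\}$. Let $\hat\nu(x)$ be a measurable choice of maximizer, and set
\[
\kappa=k_{\hat\nu}-e_0,\qquad Z'=Z+Sa,\qquad M=Sm .
\]

\begin{proposition}\label{pro:main}
If $\delta$ is small enough, then for all $0\leq b\leq1$ and $(h,l)\in\mathcal B$,
\begin{align}
\|\kappa(x)\|&\leq C\min(1,\varepsilon/|Z(x)|),\label{eq:kappa}\\
\Phi_b(h,l)-H_*&\leq b\|S\kappa\|^2-2\int D(Z',M)+C\varepsilon^4\log^2\varepsilon,\label{eq:sharp}\\
\Phi_b(h,l)-H_*&\leq Cb\varepsilon^2-c\rho^2-c\varepsilon^3.\label{eq:coercive}
\end{align}
\end{proposition}

\emph{Proof:} We have
\[
|Z'|=\Lambda_x(0)\leq\Lambda_x(\hat\nu)\leq|Z'|e^{-\hat\nu^2/2}+C\varepsilon\|\kappa\| ,
\]
and $1-e^{-\hat\nu^2/2}\geq\|\kappa\|^2/2$. Hence $|Z'|\,\|\kappa\|\leq C\varepsilon$. Since $|Z'-Z|\leq C\varepsilon$ and $\|\kappa\|\leq\sqrt2$, this proves Eq.~\eqref{eq:kappa}. In particular $\|S\kappa\|\leq C\int\|\kappa\|\leq C\varepsilon$.

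The part of $k_\nu$ orthogonal to $e_0$ and $e_1$ has norm at most $C\|k_\nu-e_0\|^2$. By Eqs.~\eqref{eq:log} and~\eqref{eq:kappa},
\[
\int\Lambda_x(\hat\nu)\,dx\leq\int G(Z',M)+C\|q\|\varepsilon^2|\log\varepsilon|+\sqrt b\,\langle l,S\kappa\rangle .
\]
Now introduce $h_\pm=h_*+a\pm im$. By the parallelogram law and the definition of $D$,
\begin{equation}\label{eq:split}
2\int G(Z',M)-\|h_*+a\|^2-\|m\|^2=\frac{\Psi(h_+)+\Psi(h_-)}2-2\int D(Z',M).
\end{equation}
Here $h_\pm-h_*$ is the sum of $\pm i\mu\in N$ and $a\pm is\perp N$. By Proposition~\ref{pro:stab}, the mean of $\Psi(h_\pm)$ is at most $H_*-c(\|a\|^2+\|s\|^2)+C\varepsilon^4$. Completing the squares in $q$ and $l$, we obtain
\[
\Phi_b-H_*\leq b\|S\kappa\|^2-2\int D(Z',M)-c\big(\|a\|^2+\|s\|^2+\|q\|^2\big)-\|l-\sqrt b\,S\kappa\|^2+C\varepsilon^4\log^2\varepsilon .
\]
This implies Eq.~\eqref{eq:sharp}. Using $\|l-\sqrt b\,S\kappa\|^2\geq\|l\|^2/2-Cb\varepsilon^2$, it also implies
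\[
\Phi_b-H_*\leq Cb\varepsilon^2-c\rho^2-2\int D(Z',M)+C\varepsilon^4\log^2\varepsilon .
\]
To get Eq.~\eqref{eq:coercive} for small $\delta$, it remains to show that $\rho^2+\int D(Z',M)\geq c\varepsilon^3$ for small $\varepsilon$. Otherwise, there is a sequence with $\varepsilon\to0$ along which this sum is $o(\varepsilon^3)$. Then $\rho=o(\varepsilon)$, and along a subsequence $m/\varepsilon$ tends to a unit vector of $\mathcal D$. By Proposition~\ref{pro:defect} and Eq.~\eqref{eq:H3}, $\varepsilon^{-3}\int D(Z',M)$ has a positive limit, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\delta$ as above, and let $V_b=\sup_{\mathcal B}\Phi_b$. In Steps 1 to 5, $b>0$ is small.

\emph{Step 1: lower bound.} Let $\mu'\in\mathcal D$ and $h=h_*e_0+b\mu'e_1$. Let $\nu'(x)$ be a maximizer in $G(Z,bS\mu')$, and put $\kappa'=k_{\nu'}-e_0$ and $l=\sqrt b\,S\kappa'$. By Eq.~\eqref{eq:kappa} applied to $(h,0)$, we have $\|\kappa'\|\leq Cb/|Z|$, so $(h,l)\in\mathcal B$. Off $P$, the stationarity condition $\nu'=\re\big(bS\mu'/(Z+b\nu'S\mu')\big)$ gives $\nu'/b\to u_{\mu'}$. Hence $\kappa'/b\to u_{\mu'}e_1$ in $L^1$. Evaluating $\Lambda_x$ at $\nu'(x)$ and using Eqs.~\eqref{eq:split} and~\eqref{eq:stab}, we find
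\[
\Phi_b(h,l)\geq H_*-Cb^4-2\int D(Z,bS\mu')+b\|S\kappa'\|^2 .
\]
By Proposition~\ref{pro:defect}, the right side is $H_*+b^3F(\mu')+o(b^3)$. Therefore
\begin{equation}\label{eq:lower}
V_b\geq H_*+b^3\max F+o(b^3).
\end{equation}

\emph{Step 2: size of near-maximizers.} Call $(h,l)\in\mathcal B$ a near-maximizer if $\Phi_b(h,l)\geq V_b-b^4$. For such a pair, Eqs.~\eqref{eq:coercive} and~\eqref{eq:lower} give $b^3+\rho^2+\varepsilon^3\leq Cb\varepsilon^2$. It follows that
\[
cb\leq\|\mu\|\leq\varepsilon\leq Cb,\qquad\rho\leq Cb^{3/2}.
\]
Consequently
\begin{equation}\label{eq:field}
Sh(x)\cdot k_\nu=e^{-\nu^2/2}\big(Z(x)+\nu S\mu(x)\big)+O(b^{3/2}),\qquad\sqrt b\,Sl(x)\cdot(k_\nu-e_0)=O(b^2).
\end{equation}
These bounds are uniform in $(x,\nu)$, and hold for derivatives of every order.

By Eq.~\eqref{eq:H3}, $\sigma=(|Z|^2+|S\mu|^2)^{1/2}$ is at least $cb$ on all of $\Sigma$. So $\Lambda_x/\sigma(x)$ lies within $O(\sqrt b)$ of one of the functions $e^{-\nu^2/2}|z+\nu M|$ with $|z|^2+|M|^2=1$. These form a compact family in $C^0(\R\cup\{\infty\})$. By Proposition~\ref{pro:core}, all maximizers of $\Lambda_x$ therefore satisfy
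\begin{equation}\label{eq:confine}
|\hat\nu(x)|\leq1+o(1),
\end{equation}
uniformly in $x$ and in the near-maximizer.

\emph{Step 3: limits.} Take near-maximizers with $b\to0$, and a subsequence along which $\mu/b\to\mu_0=-iXh_*+\beta h_*\neq0$. By Eq.~\eqref{eq:H3}, $M_p=S\mu_0(p)=-iXZ(p)$ is nonzero at every PC. Note that $DZ(p)y=M_p\zeta_p(y)$. Let $(\hat\varphi,\hat\nu)$ be a best response.

At $x=p+by$, Eq.~\eqref{eq:field} gives
\begin{equation}\label{eq:inner}
b^{-1}Sh(x)\cdot k_\nu\to M_p\,e^{-\nu^2/2}(\zeta+\nu),
\end{equation}
locally uniformly with all derivatives in $(y,\nu)$. The second term of $\Lambda_x/b$ tends to zero in the same sense. For $\zeta\notin[-i,i]$, the modulus of the limit has a unique nondegenerate maximum, by Proposition~\ref{pro:core}. Equation~\eqref{eq:confine} and the implicit function theorem now give the limit (c) for $(\hat\varphi,\hat\nu)$.

At $x=p+ry$, with $b\ll r\ll1$ and $y$ in a compact set avoiding $0$, put $t=b/r$, $A=Z(x)/r$ and $B=S\mu(x)/b$. Then $A\to M_p\zeta$ and $B\to M_p$ smoothly in $y$. For $|\nu|\leq2$,
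\[
\Lambda_x(\nu)/r=e^{-\nu^2/2}|A+t\nu B|+O(t\sqrt b).
\]
This is a small perturbation of $|A|e^{-\nu^2/2}$. The implicit function theorem gives
\[
\hat\nu=t\re(B/A)+O(t^2+t\sqrt b),\qquad\hat\varphi=\arg A+o(1),
\]
with all derivatives. This is (b). The same computation with $r=1$, on compact subsets of $\Sigma\setminus P$, gives $(\hat\varphi,\hat\nu/b)\to(\varphi_*,u_{\mu_0})$. Subtracting the constant $b\beta$ from $\hat\nu$ yields (a), and affects neither (b) nor (c). Statement (d) follows from (c) and Eq.~\eqref{eq:confine}.

Before this shift, Eq.~\eqref{eq:kappa} and dominated convergence give $\kappa/b\to u_{\mu_0}e_1$ in $L^1$. Equation~\eqref{eq:sharp} and Proposition~\ref{pro:defect} then show that $V_b\leq H_*+b^3F(\mu_0)+o(b^3)$. By Eq.~\eqref{eq:lower}, $\mu_0$ maximizes $F$. As the initial sequence was arbitrary, $V_b=H_*+b^3\max F+o(b^3)$.

\emph{Step 4: $V_b$ is attained.} Fix a small $b$. Let $\widetilde\Phi_b\leq\Phi_b$ be obtained by restricting the supremum over $\nu$ to $[-2,2]$. The set $\{k_\nu:|\nu|\leq2\}$ is compact in $\ell^2$. Hence the integral term of $\widetilde\Phi_b$ is continuous along weakly convergent sequences, and $\widetilde\Phi_b$ is upper semicontinuous along them. A maximizing sequence for $\Phi_b$ in $\mathcal B$ eventually consists of near-maximizers, on which $\widetilde\Phi_b=\Phi_b$ by Eq.~\eqref{eq:confine}. The set $\mathcal B$ is bounded, closed and convex, so the sequence has a weak limit point in $\mathcal B$. This point maximizes $\Phi_b$.

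\emph{Step 5: return to states.} The integral that defines $\mathcal U$ equals $\frac12\|e^{i\varphi}k_\nu-w_*e_0\|^2$, and $\|l_f\|\leq C\sqrt b$ for every state. If $\eta_0$ and $b_0$ are small, then for each $f\in\mathcal U$ a symmetry carries $(h_f,l_f)$ into $\mathcal B$. By Eq.~\eqref{eq:dual},
\begin{equation}\label{eq:primal}
H_b(f)\leq\Phi_b(h_f,l_f)\leq V_b\qquad(f\in\mathcal U).
\end{equation}

Let $(h,l)$ maximize $\Phi_b$ in $\mathcal B$, and let $f$ be a best response, which exists by Eq.~\eqref{eq:confine}. Since $\varepsilon\leq Cb<\delta$, all nearby pairs can be carried into $\mathcal B$. So $(h,l)$ is an unconstrained local maximum of $\Phi_b$. If it differed from $(h_f,l_f)$, moving it toward $(h_f,l_f)$ would increase $\Phi_b$, by Eq.~\eqref{eq:dual}. Hence the two pairs coincide and $H_b(f)=V_b$. By Step 3, $f\in\mathcal U$ for small $b$. Thus $H_b$ attains its maximum $V_b$ in $\mathcal U$.

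Conversely, any maximizer $f$ in $\mathcal U$ gives equalities in Eq.~\eqref{eq:primal}. After a symmetry, it is therefore a best response to a maximizer of $\Phi_b$ in $\mathcal B$. Step 3 applies to it, after modification on a null set.

\emph{Step 6: the case $b\leq0$.} For $f\in\mathcal U$, we have $H_b(f)=H_0(f)+b\|Sk_\nu\|^2\leq H_0(f)$. After a symmetry, Eq.~\eqref{eq:coercive} gives $H_0(f)\leq\Phi_0(h_f,0)\leq H_*-c\varepsilon^3$. So $H_b(f)\leq H_*$, and equality forces $f$ to be a best response to $(h_*e_0,0)$. The only such state is $(\varphi_*,0)$, for which $H_b=H_*$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Parametrize $C_{p,R}$ by $\vartheta=\arg W$, so that $\zeta=Re^{i\vartheta}-R^{-1}\cos\vartheta$. Suppose that $b\to0$, $R\geq R_0$ and $bR\to0$. We claim that $(\varphi_b,R\nu_b)$ tends to $(\alpha_p+\vartheta,\cos\vartheta)$ in $C^2$ on this curve. It suffices to consider subsequences on which $R$ converges in $[R_0,\infty]$. For a finite limit the claim follows from (c). For an infinite limit it follows from (b) with $r=bR$.

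If part 1 failed for every $r_0$, we could find such a sequence contradicting the claim. Part 2 is the case $R=R_0$, combined with (d).

For part 3, the maximizers in $G(0,1)$ are $\pm1$. By Eqs.~\eqref{eq:confine} and~\eqref{eq:inner}, $|\nu_b|>1/2$ almost everywhere on a fixed small disc around $\zeta=0$. By (c), both signs occur there on sets of positive measure. So $\nu_b$ has no continuous representative on this disc. \qed

\section{Existence of stable maps and global optimality}\label{app:global}

\subsection{Proof of Theorem~\ref{thm:global}, part 1}

If $t$ is a standard Gaussian variable, then
\[
H_0(\varphi,\nu)=\mathbb E\,H^{\rm or}(\varphi+t\nu)\leq H_* .
\]
We show that the supremum of $H_0$ outside $\mathcal U$ is strictly less than $H_*$. This suffices, because $H_b\leq H_0+C\max(b,0)$ and $H_b(\varphi_*,0)=H_*$.

Let $\mathcal W$ be the orbit of $w_*$, which is compact in $L^2$. We first check that unimodular functions $w_n$ with $\langle w_n,Jw_n\rangle\to H_*$ approach $\mathcal W$. A weak limit $w$ satisfies $|w|\leq1$ and $\langle w,Jw\rangle=H_*$. Choose a unimodular $w'$ with $\bar w'Jw=|Jw|$. Then
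\[
H_*\geq\langle w',Jw'\rangle=H_*+2\langle w'-w,Jw\rangle+\|S(w'-w)\|^2 .
\]
The last two terms are nonnegative, so both vanish and $w'\in\mathcal W$. Then $Jw=Jw'$ is nonzero almost everywhere, which forces $w=w'$. The convergence is strong since the norms agree.

Now suppose that $H_0(\varphi_n,\nu_n)\to H_*$. Along a subsequence, $H^{\rm or}(\varphi_n+t\nu_n)\to H_*$ for almost every $t$. Hence, for almost every pair $(t,t')$, the functions $e^{i(\varphi_n+(t+jt')\nu_n)}$ approach $\mathcal W$ for all integers $j\geq0$.

Fix such a pair. Using $j=0$ and $j=1$, every subsequence has a further subsequence along which $e^{i(\varphi_n+t\nu_n)}\to w\in\mathcal W$ and $e^{it'\nu_n}\to g$ in $L^2$. Then $wg^j\in\mathcal W$ for all $j$. The elements of $\mathcal W$ are smooth off finite sets, and their gradients have the same finite $L^1$ norm. So $g$ is smooth off a finite set, and $j\int|\nabla g|\leq2\int|\nabla w_*|$ for all $j$. Therefore $g$ is constant.

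It follows that $|\int e^{it'\nu_n}|^2\to|\Sigma|^2$ for almost every $t'$. Taking the Gaussian mean in $t'$ gives
\[
\iint e^{-(\nu_n(x)-\nu_n(y))^2/2}\,dx\,dy\to|\Sigma|^2 .
\]
Thus $\nu_n-c_n\to0$ in measure for some constants $c_n$, and consequently $e^{i\varphi_n}$ approaches $\mathcal W$. The subsequence eventually enters $\mathcal U$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:global}, part 2}

We first verify (H1)--(H3) for $J=S=\Pi$, and then perturb. For $S=\Pi$, it is enough to check Eq.~\eqref{eq:gap} on the range of $\Pi$. We denote averages over $\Sigma$ by $\av$, and normalize norms accordingly.

\emph{The sphere.} Take the unit sphere. An element $h$ of the range of $\Pi$ is a real-linear map $\R^3\to\C$. If its singular values are $\sigma_1,\sigma_2$, then
\[
\Psi(h)/|\Sigma|=2\av\sqrt{\sigma_1^2x_1^2+\sigma_2^2x_2^2}-(\sigma_1^2+\sigma_2^2)/3 .
\]
This is symmetric and strictly concave in $(\sigma_1^2,\sigma_2^2)$. Its only maximum is $\sigma_1=\sigma_2=3\pi/8$. For general $h$ we have $\Psi(h)=\Psi(\Pi h)-\|h-\Pi h\|^2$. So the maximizers of $\Psi$ form the orbit $O$ of $h_*=Z=\frac{3\pi}8(x_1+ix_2)$, and maximizing sequences approach $O$. The map $\varphi_*$ is the longitude, which satisfies (H1) and (H3).

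Let $\varrho=|x_1+ix_2|$, so that $\av\varrho=\av(x_3^2/\varrho)=\pi/4$. For $y=A(x_1+ix_2)+B(x_1-ix_2)+Ex_3$, integration in the longitude gives
\[
\|y\|^2=\tfrac23|A|^2+\tfrac23|B|^2+\tfrac13|E|^2,\qquad\|Ty\|^2=\tfrac23(\im A)^2+\tfrac13|B|^2+\tfrac13|E|^2 .
\]
Thus $\|Ty\|\leq\|y\|$, with equality exactly on the three-dimensional space $N$. This is (H2).

\emph{The torus.} On $(\R/2\pi\mathbb Z)^2$ put $c_j=\cos x_j$, $s_j=\sin x_j$, $Z_0=c_1+ic_2$, $\varrho=|Z_0|$ and $w_*=Z_0/\varrho$. The measure and $\varrho$ are invariant under changing the sign of any one of $c_1,c_2,s_1,s_2$, and under exchanging the indices. This gives $Z=\Pi w_*=(\av\varrho)Z_0$. So (H1) holds, with four PCs.

For $y=AZ_0+B\bar Z_0+E_1s_1+E_2s_2$ we have
\[
\|y\|^2=|A|^2+|B|^2+\tfrac12(|E_1|^2+|E_2|^2),\qquad \|Ty\|^2=\frac{\av\big[(\im y\bar Z_0)^2\varrho^{-3}\big]}{\av\varrho},
\]
where
\[
\im y\bar Z_0=\varrho^2\im A+(c_1^2-c_2^2)\im B-2c_1c_2\re B+\sum_{j=1,2}s_j\,(c_1\im E_j-c_2\re E_j).
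\]
By the same invariances, the seven functions in this formula are orthogonal for the weight $\varrho^{-3}$. Both quadratic forms are therefore diagonal. They agree in the directions $\im A$, $\re E_1$ and $\im E_2$, which span $N$. The form $\|Ty\|^2$ vanishes in the direction $\re A$. It is strictly smaller than $\|y\|^2$ in the directions $\re B$ and $\im B$, because $(c_1^2-c_2^2)^2+(2c_1c_2)^2=\varrho^4$. For $\im E_1$ we compare with $\re E_1$:
\[
\av\frac{s_1^2(c_1^2-c_2^2)}{\varrho^3}=-\av\frac{c_1^2(c_1^2-c_2^2)}{\varrho^3}=-\frac12\av\frac{(c_1^2-c_2^2)^2}{\varrho^3}<0 .
\]
The direction $\re E_2$ is treated in the same way. This proves (H2), again with $\dim N=3$.

\emph{Perturbation.} Let $J_n$ be balanced Mexican hats with $S_n=J_n^{1/2}\to\Pi$ as operators from $L^2$ to $C^1$. It suffices to prove the conclusion for large $n$. The functionals $\Psi_n$ converge to $\Psi$ uniformly on bounded sets. Each is weakly upper semicontinuous there, so it attains its maximum on a fixed small closed tube around $O$, at some point $h_n$. By Proposition~\ref{pro:stab}, $h_n\to h_*$ after symmetries.

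Then $Z_n=S_nh_n\to Z$ in $C^1$, so $Z_n$ has only simple zeros, as many as $Z$. Put $w_n=Z_n/|Z_n|$. Since $h_n$ is an interior maximum, $h_n=S_nw_n$. Hence $J_nw_n=Z_n$, which is (H1), and $h_n\to h_*$ in $C^1$. In particular the tangent space $N_n$ has dimension at least three.

The coefficients $Z_n\otimes Z_n/|Z_n|^3$ converge almost everywhere and are bounded in $L^{3/2}$, so they converge in $L^1$. Therefore $T_n^*T_n\to T^*T$ in operator norm, and the fourth largest eigenvalue of $T_n^*T_n$ stays below $1-c$. As $T_n^*T_n$ is the identity on $N_n$, we get $\dim N_n=3$ and Eq.~\eqref{eq:gap}, with a uniform constant. This is (H2). Moreover $N_n\to N$, so Eq.~\eqref{eq:H3} persists, which is (H3).

Finally, let $\Sigma$ be the sphere. The constants and the neighborhood in Proposition~\ref{pro:stab} are uniform in $n$. So the orbit of $h_n$ contains all maximizers of $\Psi_n$ lying in a fixed neighborhood of $O$. The global maximizers of $\Psi_n$ are bounded and form a maximizing sequence for $\Psi$, so they eventually lie in this neighborhood. By Eq.~\eqref{eq:Psi}, $\arg w_n$ is then the only maximizer of $H^{\rm or}$ for the kernel $J_n$, up to symmetries. \qed

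\begin{thebibliography}{99}

\bibitem{bonhoeffer} T. Bonhoeffer and A. Grinvald. Iso-orientation domains in cat visual cortex are arranged in pinwheel-like patterns. \emph{Nature} 353:429--431, 1991.

\bibitem{bressloff} P. C. Bressloff and J. D. Cowan. A spherical model for orientation and spatial-frequency tuning in a cortical hypercolumn. \emph{Phil. Trans. R. Soc. B} 358:1643--1667, 2003.

\bibitem{cowan} J. D. Cowan and A. E. Friedman. Simple spin models for the development of ocular dominance columns and iso-orientation patches. \emph{Advances in Neural Information Processing Systems} 3, 1990.

\bibitem{issa} N. P. Issa, C. Trepel and M. P. Stryker. Spatial frequency maps in cat visual cortex. \emph{J. Neurosci.} 20:8504--8514, 2000.

\bibitem{nauhaus} I. Nauhaus, K. J. Nielsen, A. A. Disney and E. M. Callaway. Orthogonal micro-organization of orientation and spatial frequency in primate primary visual cortex. \emph{Nat. Neurosci.} 15:1683--1690, 2012.

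\bibitem{reichl} L. Reichl, D. Heide, S. L\"owel, J. C. Crowley, M. Kaschube and F. Wolf. Coordinated optimization of visual cortical maps (I) Symmetry-based analysis. \emph{PLoS Comput. Biol.} 8:e1002466, 2012. arXiv:1102.3353.

\bibitem{ribot} J. Ribot, A. Romagnoni, C. Milleret, D. Bennequin and J. Touboul. Pinwheel-dipole configuration in cat early visual cortex. \emph{NeuroImage} 128:63--73, 2016. bioRxiv 009308.

\bibitem{romagnoni} A. Romagnoni, J. Ribot, D. Bennequin and J. Touboul. Parsimony, exhaustivity and balanced detection in neocortex. arXiv:1409.4927, 2014.

\bibitem{salomaa} M. M. Salomaa and G. E. Volovik. Half-quantum vortices in superfluid $^3$He-A. \emph{Phys. Rev. Lett.} 55:1184--1187, 1985.

\bibitem{swindale} N. V. Swindale. A model for the formation of orientation columns. \emph{Proc. R. Soc. Lond. B} 215:211--230, 1982.

\bibitem{toland} J. F. Toland. Duality in nonconvex optimization. \emph{J. Math. Anal. Appl.} 66:399--415, 1978.

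\bibitem{yu} H. Yu, B. J. Farley, D. Z. Jin and M. Sur. The coordinated mapping of visual space and response features in visual cortex. \emph{Neuron} 47:267--280, 2005.

\end{thebibliography}

\end{document}
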